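\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\seff}{\sigma_{\mathrm{eff}}}

\title{Notes on the Sampled Gaussian Mechanism under Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalinin (2024), completing an argument of R\"ais\"a, J\"alk\"o and Honkela, showed that the effective noise $\sigma/q$ of a single step of the Sampled Gaussian Mechanism decreases with the sampling rate $q$ when $\epsilon,q\ge4\delta$. We prove monotonicity for any number $T$ of steps, under exact privacy accounting. It holds whenever $\sigma$ exceeds an explicit threshold that depends only on $(\epsilon,\delta)$ and is asymptotically optimal as $\delta\to0$. For example, $\sigma\ge1/3$ suffices for all $T$, all $\epsilon\ge0.1$ and all $\delta\le10^{-5}$. The hypothesis $\epsilon,q\ge4\delta$ alone is insufficient for every $T\ge2$, while for $T=1$ we weaken it to $q\ge2\delta$ and $q(e^\epsilon-1)\ge4\delta^2$. Our method also proves the conjecture of Lebeda, Regehr, Kamath and Steinke that removing a record is the worst case for the composed mechanism.
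\end{abstract}

\section{Introduction}

Differentially private (DP) stochastic gradient descent runs the Sampled Gaussian Mechanism $T$ times. Each step keeps every record independently with probability $q$ and adds Gaussian noise of standard deviation $\sigma$ to the sum of the clipped gradients. An unbiased estimate requires division by $q$, so the optimizer sees the effective noise $\seff=\sigma/q$. At a fixed privacy budget $\sigma$ grows with $q$, and the question is whether it grows more slowly than $q$.

\citet{raisa} proved that $\seff$ is asymptotically independent of $q$ as $T\to\infty$. For $T=1$ they reduced the decrease of $\seff$ to a conjectured inequality. \citet{kalinin} proved this inequality for $\epsilon,q\ge4\delta$ and found that the best constant for it is about $3.83$. For finite $T>1$, which is the case used in training, \citet[Section 5.1]{raisa} observed the decrease numerically, and we know of no earlier proof. We give one here. Composition raises a second difficulty, because adding and removing a record lead to different privacy curves. Removal is known to be the worst case for one step \citep{zhu}. \citet{lebeda} showed that composition can destroy this ordering for other mechanisms, and conjectured that it persists for Gaussian noise. We prove this as well.

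\subsection{Composed Sampled Gaussian Mechanism}

Let $T\ge1$, $q\in(0,1]$ and $\sigma>0$, and write $\mu:=1/\sigma$ throughout. Define
\[
 Q:=\cN(0,1)^{\otimes T},\qquad P:=\big((1-q)\cN(0,1)+q\,\cN(\mu,1)\big)^{\otimes T},
\]
and $H_\epsilon(P\|Q):=\sup_A\,(P(A)-e^\epsilon Q(A))$. For queries of sensitivity one, the exact privacy curves of $T$ steps are $H_\epsilon(P\|Q)$ under removal of a record and $H_\epsilon(Q\|P)$ under addition; see \citet[Theorems 10 and 11]{zhu} and \citet[Proposition 9]{lebeda}. The following statement is Conjecture 12 of \citet{lebeda}.

\begin{proposition}\label{prop:remove}
For all $T,q,\sigma$ and all $\epsilon\ge0$, we have $H_\epsilon(P\|Q)\ge H_\epsilon(Q\|P)$.
\end{proposition}

Fix $\epsilon>0$ and $\delta\in(0,1)$. By the proposition, the composition is $(\epsilon,\delta)$-DP under add/remove adjacency exactly when $\Psi_T(q,\sigma):=H_\epsilon(P\|Q)\le\delta$. We will see that for $q>q_{\min}:=1-(1-\delta)^{1/T}$ the equation $\Psi_T(q,\sigma)=\delta$ has a unique solution $\sigma_T(q)$, which is differentiable and increasing in $q$. Smaller rates need no noise. We set $\seff(q):=\sigma_T(q)/q$. Derivatives at $q=1$ are one-sided.

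Our threshold is expressed through the function
\begin{equation}\label{eq:Gamma}
 \Gamma_\epsilon(s):=\Phi(-s)-e^\epsilon\Phi\big(-\sqrt{s^2+2\epsilon}\big)=\int_s^\infty\phi(t)\Big(1-\frac{t}{\sqrt{t^2+2\epsilon}}\Big)dt,
\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function. It decreases strictly from $1$ to $0$ on $\R$, so there is a unique $z$ with $\Gamma_\epsilon(z)=\delta$. Equivalently, $z=\epsilon\sigma_G-1/(2\sigma_G)$, where $\sigma_G:=\sigma_1(1)$ is the noise level of the plain Gaussian Mechanism. The inequality of \citet{kalinin} at $q=1$ says that $z>0$ whenever $\min(\epsilon,1)\ge4\delta$.

\begin{theorem}\label{thm:main}
Suppose that $z>0$, and let
\[
 \sigma_*:=\begin{cases}1/z,& z\ge2,\\ \sqrt2/z,& 0<z<2.\end{cases}
\]
Then, for every $T\ge1$, we have $\seff'(q)<0$ on the whole interval $\{q:\sigma_T(q)\ge\sigma_*\}$.
\end{theorem}

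The hypothesis is easy to check.

\begin{corollary}\label{cor:explicit}
For every $T\ge1$, each of the following conditions implies $\seff'(q)<0$:
\begin{enumerate}
\item[(i)] $\epsilon\ge0.1$, $\delta\le10^{-5}$ and $\sigma_T(q)\ge1/3$;
\item[(ii)] $z>0$ and $q\ge\sigma_*/(\sigma_G\sqrt T)$;
\item[(iii)] $\min(e^\epsilon-1,q)\ge50\,e^\epsilon\delta$.
\end{enumerate}
\end{corollary}

The closing remarks show that the threshold $1/z$ is asymptotically optimal, that $z<0$ cannot be allowed, and that (iii) needs a factor exponential in $\epsilon$ as soon as $T\ge2$. For a single step no such factor is needed, and monotonicity extends beyond the constant $3.83$.

\begin{theorem}\label{thm:one}
Let $T=1$. If $q\ge2\delta$ and $q(e^\epsilon-1)\ge4\delta^2$, then $\seff'(q)<0$. In particular, this holds for $\epsilon,q\ge2\delta$.
\end{theorem}

\section{Proof of Proposition \ref{prop:remove} and Theorem \ref{thm:main}}

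In place of a closed formula for $\Psi_T$, we use the shape of the privacy loss
\[
 S(x):=\log\frac{dP}{dQ}(x)=\sum_{i=1}^T\log\big(1-q+qe^{\mu x_i-\mu^2/2}\big).
\]
It is strictly increasing in each coordinate, so its level sets are null. It is also convex, which lets us apply the inequality of \citet{ehrhard}: for convex sets $C_0,C_1\subseteq\R^T$ of positive measure and $\theta\in(0,1)$,
\begin{equation}\label{eq:ehrhard}
 \Phi^{-1}\big(Q((1-\theta)C_0+\theta C_1)\big)\ge(1-\theta)\Phi^{-1}(Q(C_0))+\theta\,\Phi^{-1}(Q(C_1)).
\end{equation}
We write $I:=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$, so it is concave.

We begin with a reduction to one dimension. The first half of the next lemma is a standard consequence of \eqref{eq:ehrhard}, used for instance by \citet{paouris}. The second half is a one-dimensional form of the contraction theorem of \citet{caffarelli}.

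\begin{lemma}[Reduction to one dimension]\label{lem:1d}
We can write $S=g(X)$, where $g$ is convex and strictly increasing on $\R$ and $X$ is standard normal under $Q$. The function $\beta(x):=\Phi^{-1}(P(X\le x))$ satisfies
\[
 \beta'(x)=\frac{e^{g(x)}\phi(x)}{\phi(\beta(x))}\le1.
\]
\end{lemma}

\begin{proof}
The function $G(s):=\Phi^{-1}(Q(S\le s))$ is an increasing bijection from the open interval $S(\R^T)$ onto $\R$. The sets $\{S\le s\}$ are convex, and
\[
 (1-\theta)\{S\le s\}+\theta\{S\le t\}\subseteq\{S\le(1-\theta)s+\theta t\}.
\]
Hence $G$ is concave by \eqref{eq:ehrhard}. Take $g:=G^{-1}$ and $X:=G(S)$. Under $P$, the variable $X$ has density $p=e^g\phi$, which gives the formula for $\beta'$.

Fix $x$ and a subgradient $c$ of $g$ at $x$. For a suitable constant $\kappa>0$,
\[
 p(t)\ge e^{g(x)+c(t-x)}\phi(t)=\kappa\,\phi(t-c)\qquad\text{for all }t,
\]
with equality at $t=x$. So $\kappa\le1$, and the law of $X$ under $P$ is $\kappa\,\cN(c,1)+(1-\kappa)\nu$ for some probability measure $\nu$. Since $I$ is concave and nonnegative,
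\[
 \phi(\beta(x))=I(P(X\le x))\ge\kappa\,I(\Phi(x-c))=p(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:remove}]
The supremum defining $H_\epsilon(Q\|P)$ is attained on $\{S<-\epsilon\}$. If this set is empty, there is nothing to prove. Otherwise it equals $\{X<x\}$ for some $x$, and $H_\epsilon(Q\|P)=\Phi(x)-e^\epsilon\Phi(r)$ with $r:=\beta(x)$.

If $x\le-r$, Lemma \ref{lem:1d} gives $\beta(-r)\le r+(-r-x)=-x$. The set $\{X>-r\}$ then shows that
\[
 H_\epsilon(P\|Q)\ge\Phi(-\beta(-r))-e^\epsilon\Phi(r)\ge\Phi(x)-e^\epsilon\Phi(r).
\]
If $x>-r$, then $\Phi(x)+\Phi(r)>1$, and the set $\{X>x\}$ shows that
\[
 H_\epsilon(P\|Q)\ge\Phi(-r)-e^\epsilon\Phi(-x)=H_\epsilon(Q\|P)+(e^\epsilon-1)\big(\Phi(x)+\Phi(r)-1\big)\ge H_\epsilon(Q\|P).\qedhere
\]
\end{proof}

From now on let $A:=\{S>\epsilon\}$, so that $\Psi_T=P(A)-e^\epsilon Q(A)$. The number $z$ enters through the next bound.

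\begin{lemma}[Tail of the privacy loss]\label{lem:tail}
If $\Psi_T(q,\sigma)=\delta$, then $P(A)\le\Phi(-z)$.
\end{lemma}

\begin{proof}
Write $A=\{X>\xi\}$ with $g(\xi)=\epsilon$, and let $M:=\beta(\xi)$. Then $P(A)=\Phi(-M)$ and $Q(A)=\Phi(-\xi)$. Lemma \ref{lem:1d} gives $e^\epsilon\phi(\xi)\le\phi(M)$, that is, $\xi^2\ge M^2+2\epsilon$. Also $\xi>M$, because $Q(A)<P(A)$. Hence $\xi\ge\sqrt{M^2+2\epsilon}$ and
\[
 \Gamma_\epsilon(z)=\delta=\Phi(-M)-e^\epsilon\Phi(-\xi)\ge\Gamma_\epsilon(M),
\]
so $M\ge z$.
\end{proof}

Next we condition on the number $K\sim\mathrm{Bin}(T,q)$ of steps in which the record is sampled. Let $v_k\in\R^T$ have its first $k$ coordinates equal to $\mu$ and the others equal to $0$. With $Z\sim Q$, define
\[
 F(v):=\Pr(v+Z\in A),\qquad\psi:=\Phi^{-1}\circ F,\qquad y_k:=\psi(v_k).
\]
The set $A$ is invariant under permutations of the coordinates, so $P(A)=\E\,\Phi(y_K)$. For $x\le y$ we also define
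\begin{equation}\label{eq:B}
 B(x,y):=\phi(y)(y-x)-\Phi(y)+\Phi(x)=\int_x^y(\phi(y)-\phi(t))\,dt=-\int_x^y(t-x)\,t\,\phi(t)\,dt.
\end{equation}
In expectations containing the factor $K$, the term $K=0$ is read as zero.

\begin{lemma}[Derivatives of $\Psi_T$]\label{lem:der}
For $1\le k\le T$ we have $0<y_k-y_{k-1}\le\mu/\sqrt k$. As a function of $(q,\mu)$, $\Psi_T$ is continuously differentiable with positive partial derivatives, and
\[
 \mu\,\partial_\mu\Psi_T-q\,\partial_q\Psi_T\ge\E\big[K\,B(y_{K-1},y_K)\big].
\]
Equality holds when $q=1$.
\end{lemma}

\begin{proof}
Both $A$ and its complement $C$ have nonempty interior. The function $\psi$ is therefore smooth, and it is symmetric and strictly increasing in each coordinate because $S$ is. Since $-\psi(v)=\Phi^{-1}(Q(C-v))$ and $C$ is convex, \eqref{eq:ehrhard} shows that $\psi$ is convex. Thus
\begin{equation}\label{eq:tangent}
 0<y_k-y_{k-1}\le d_k:=\mu\,\partial_k\psi(v_k).
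\end{equation}
For a unit vector $e$ we have $\langle\nabla F(v),e\rangle=\E[\langle Z,e\rangle\mathbf 1_A(v+Z)]\le I(F(v))$, because a half-space maximizes this expectation among sets of a given measure. Hence $|\nabla\psi|\le1$. The first $k$ partial derivatives of $\psi$ agree at $v_k$, so $d_k\le\mu/\sqrt k$.

Now $\Psi_T=\int(dP/dx-e^\epsilon\,dQ/dx)_+\,dx$, and $\{S=\epsilon\}$ is null. By dominated convergence, $\Psi_T$ is continuously differentiable, and its derivatives are those of $P(A)=\E F(v_K)$ with the set $A$ held fixed. For $J\sim\mathrm{Bin}(T-1,q)$ and any function $f$,
\begin{equation}\label{eq:binom}
 \E[Kf(K)]=Tq\,\E f(J+1),\qquad\partial_q\,\E f(K)=T\,\E[f(J+1)-f(J)].
\end{equation}
We obtain
\[
 \mu\,\partial_\mu\Psi_T=\E\big[K\phi(y_K)\,d_K\big],\qquad q\,\partial_q\Psi_T=\E\big[K\big(\Phi(y_K)-\Phi(y_{K-1})\big)\big].
\]
Positivity and the stated inequality follow from \eqref{eq:tangent}. For $q=1$ the set $A$ is a half-space, so $\psi$ is affine and $d_k=y_k-y_{k-1}$.
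\end{proof}

The measure $P$ contains $Q$ as a mixture component of weight $(1-q)^T$. This fact and the set $\{\max_ix_i>t\}$ give, for every $t$,
\begin{equation}\label{eq:max}
 \big(1-(1-q)^T\big)\Phi(\mu-t)-e^\epsilon\,T\,\Phi(-t)\le\Psi_T(q,\sigma)\le1-(1-q)^T.
\end{equation}
Taking $t=\mu/2$, we see that $\Psi_T\to1-(1-q)^T$ as $\mu\to\infty$. Clearly $\Psi_T\to0$ as $\mu\to0$. By Lemma \ref{lem:der}, $\sigma_T$ is therefore well defined, continuously differentiable and strictly increasing on $(q_{\min},1]$. It tends to $0$ at $q_{\min}$, since $\Psi_T(q_{\min},\sigma)<\delta$ for every $\sigma>0$. Implicit differentiation gives
\begin{equation}\label{eq:key}
 \frac{q\,\seff'(q)}{\seff(q)}=\frac{q\,\partial_q\Psi_T}{\mu\,\partial_\mu\Psi_T}-1\le-\frac{\E[K\,B(y_{K-1},y_K)]}{\mu\,\partial_\mu\Psi_T}.
\end{equation}

It remains to show that $\E[K\,B(y_{K-1},y_K)]>0$. By \eqref{eq:B}, the terms with $y_k\le0$ are positive, but those with $y_{k-1}\ge0$ are negative. We weigh them against each other with a binomial entropy inequality. Inequalities of this form are known \citep{wu,chafai}, and we include the short proof of the version we need.

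\begin{lemma}[Entropy inequality]\label{lem:ent}
Let $\Theta\in C^2(0,1)$, with $1/\Theta''$ positive and concave, and let $D(u,v):=\Theta(v)-\Theta(u)-\Theta'(u)(v-u)$. For every $f:\{0,\dots,T\}\to(0,1)$,
\[
 \E\,D\big(\E f(K),f(K)\big)\le\E\big[K\,D\big(f(K-1),f(K)\big)\big].
\]
\end{lemma}

\begin{proof}
By Taylor's formula, $D(u,v)=\int_0^1(1-s)(v-u)^2\,\Theta''(u+s(v-u))\,ds$. The map $(d,j)\mapsto d^2/j$ is convex for $j>0$ and nonincreasing in $j$, so $D$ is jointly convex.

Write $K=\omega_1+\dots+\omega_T$ with independent Bernoulli variables, and let $m_i:=\E[f(K)\mid\omega_1,\dots,\omega_i]$. Let $m_i^0$ and $m_i^1$ be the values of $m_i$ when $\omega_i$ is set to $0$ and to $1$. Then $m_{i-1}=(1-q)m_i^0+qm_i^1$, and
\[
 \E\,\Theta(m_i)-\E\,\Theta(m_{i-1})=\E\big[qD(m_i^0,m_i^1)-D(m_i^0,m_{i-1})\big]\le q\,\E\,D\big(f(J),f(J+1)\big),
\]
by $D\ge0$ and Jensen's inequality. Sum over $i$ and apply \eqref{eq:binom}. The left side becomes $\E\,\Theta(f(K))-\Theta(\E f(K))=\E\,D(\E f(K),f(K))$.
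\end{proof}

We use two choices of $\Theta$. For $\Theta=-I$ we have $1/\Theta''=I$, and
\[
 D(\Phi(x),\Phi(y))=\int_x^y(t-x)\phi(t)\,dt=:D_1(x,y).
\]
For $\Theta(u)=u\log u$ we have $1/\Theta''(u)=u$. With $\Phi_0(x):=\Phi(\min(x,0))$,
\[
 D(\Phi_0(x),\Phi_0(y))=\Phi_0(y)\log\frac{\Phi_0(y)}{\Phi_0(x)}-\Phi_0(y)+\Phi_0(x)=:D_2(x,y).
\]
Both $D_1$ and $D_2$ are nonnegative on $\R^2$. The following calculus estimates compare them with $B$. We prove them at the end of the section.

\begin{lemma}\label{lem:tech}
Let $x<y$ and $\Delta:=y-x$.
\begin{enumerate}
\item[(a)] If $0<M\le2$, then $\displaystyle\frac2M\,B(x,y)>D_1(x,y)-\frac{2\Delta^2}{M^2}\,D_1(-M,y)$.
\item[(b)] If $N\ge\max(2,\Delta)$, then $\displaystyle2B(x,y)>D_2(x,y)-\frac{\Delta^2}{N^2}\,D_2(-N,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\sigma=\sigma_T(q)\ge\sigma_*$, and define $M$ by $\Phi(-M)=\E\,\Phi(y_K)=P(A)$. By Lemma \ref{lem:tail} we have $M\ge z\ge\mu$, and by Lemma \ref{lem:der} we have $k(y_k-y_{k-1})^2\le\mu^2$ for all $k\ge1$.

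If $M<2$, then $z<2$, so $2\mu^2\le z^2\le M^2$. Lemmas \ref{lem:tech}(a) and \ref{lem:ent} give
\[
 \frac2M\,\E\big[K\,B(y_{K-1},y_K)\big]>\E\big[K\,D_1(y_{K-1},y_K)\big]-\E\,D_1(-M,y_K)\ge0.
\]
If $M\ge2$, define $N$ by $\Phi(-N)=\E\,\Phi_0(y_K)$. Since $\Phi_0\le\Phi$, we have $N\ge M\ge\max(2,\mu)$. Lemmas \ref{lem:tech}(b) and \ref{lem:ent} give
\[
 2\,\E\big[K\,B(y_{K-1},y_K)\big]>\E\big[K\,D_2(y_{K-1},y_K)\big]-\E\,D_2(-N,y_K)\ge0.
\]
In both cases \eqref{eq:key} yields $\seff'(q)<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tech}]
(a) Let $U(t):=\frac2MD_1(-M,t)-(t+\frac M2)\phi(t)$. Then $U(-M/2)>0$ and
\[
 U'(t)=\Big(t+\frac M2\Big)\Big(t+\frac2M\Big)\phi(t)\ge0\qquad\text{for }t\ge-\frac M2,
\]
because $2/M\ge M/2$. Since $D_1(-M,\cdot)$ increases on $[-M,\infty)$, it follows that
\[
 \Big(t+\frac M2\Big)\phi(t)<\frac2M\,D_1(-M,y)
\]
for $-M/2\le t\le y$. The same holds for $t<-M/2$, where the left side is negative. Multiplying by $t-x$ and integrating over $[x,y]$ gives $-B(x,y)+\frac M2D_1(x,y)<\frac{\Delta^2}MD_1(-M,y)$, which is (a).

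(b) Let $\lambda(u):=\phi(u)/\Phi(-u)$. This function is convex, and $\lambda'(u)=\lambda(u)(\lambda(u)-u)\in(0,1)$ for all $u$ \citep{sampford}. We need the values
\[
 \lambda(0)<0.8,\qquad\lambda(1)>1.52,\qquad\lambda'(1)>0.8,\qquad\lambda(2)>2.37,
\]
and the elementary inequality
\begin{equation}\label{eq:pade}
 e^{-r}\ge\frac{2-r}{2+r}\qquad(r\ge0).
\end{equation}
Since $(\log\Phi)''(t)=-\lambda'(-t)>-1$, we have $\log\frac{\Phi(y)}{\Phi(x)}<\frac{\phi(y)}{\Phi(y)}\Delta+\frac{\Delta^2}2$. Hence
\begin{equation}\label{eq:upper}
 D_2(x,y)<B(x,y)+\tfrac12\Phi(y)\Delta^2\qquad\text{for }x<y\le0.
\end{equation}
Moreover, $\log\frac{\Phi(0)}{\Phi(-N)}=\frac{N^2}2+\log\frac{\lambda(N)}{\lambda(0)}>\frac{N^2}2+1$, as $N\ge2$. So for $u\ge0$,
\begin{equation}\label{eq:lower}
 \frac{D_2(-N,-u)}{\Phi(-u)}\ge\log\frac{\Phi(-u)}{\Phi(-N)}-1\ge\frac{N^2}2-\int_0^u\lambda(t)\,dt.
\end{equation}

\emph{The case $y=-u\le0$.} By \eqref{eq:B}, \eqref{eq:pade} with $r=u\Delta$, and $\Delta\le N$,
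\[
 B(x,y)\ge\phi(u)\int_0^\Delta(1-e^{-us})\,ds\ge\frac{u\,\phi(u)\Delta^2}{2+u\Delta}\ge\Phi(y)\Delta^2\,\frac{u\lambda(u)}{2+uN}.
\]
In view of \eqref{eq:upper}, the claim reduces to
\begin{equation}\label{eq:goal}
 \frac{u\lambda(u)}{2+uN}+\frac{D_2(-N,-u)}{N^2\,\Phi(-u)}\ge\frac12.
\end{equation}
Suppose first that $2+uN\ge\frac54N^2$. Then $u\ge\frac34N\ge\frac32$. The tangent to $\lambda$ at $1$ gives $\lambda(u)\ge0.72+0.8u$, so $u(2\lambda(u)-N)\ge1.44u>2$. Thus the first term of \eqref{eq:goal} already exceeds $\frac12$.

Suppose now that $2+uN<\frac54N^2$. By \eqref{eq:lower}, it is enough to check that
\[
 \int_0^u\lambda(t)\,dt\le\frac{N^2}{2+uN}\,u\lambda(u).
\]
For $u\le1$ this holds because $\lambda$ is increasing and $2+uN\le N^2$. For $u>1$ we have $\lambda(0)\le\frac35\lambda(u)$, so convexity bounds the integral by $\frac u2(\lambda(0)+\lambda(u))\le\frac45u\lambda(u)$, as required.

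\emph{The case $y>0$.} Let $x_0:=\min(x,0)$. Since $t\phi(t)\le\phi(1)<\frac14$, the last integral in \eqref{eq:B} gives $B(x,y)>B(x_0,0)-(\Delta^2-x_0^2)/8$. Using \eqref{eq:upper} and $B(x_0,0)\ge0$, we get
\[
 D_2(x,y)=D_2(x_0,0)\le2B(x_0,0)+\frac{x_0^2}4<2B(x,y)+\frac{\Delta^2}4.
\]
Finally, $D_2(-N,y)=D_2(-N,0)\ge N^2/4$ by \eqref{eq:lower}, and (b) follows.
\end{proof}

\section{Proof of Corollary \ref{cor:explicit} and Theorem \ref{thm:one}}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
We first bound $\Gamma_\epsilon$ from below. For $t\ge0$, the inequality $\sqrt{1-2r}\le1-r$ and \eqref{eq:pade} give
\begin{equation}\label{eq:integrand}
 1-\frac t{\sqrt{t^2+2\epsilon}}\ge\frac\epsilon{t^2+2\epsilon}\ge\frac{\epsilon}{(1+\epsilon/2)\max(t^2,4)}\ge\frac{1-e^{-\epsilon}}{\max(t^2,4)}.
\end{equation}
Also $-\frac d{dt}\frac{\phi(t)}{t^3+3t}=\frac{\phi(t)}{t^2}\cdot\frac{t^4+6t^2+3}{t^4+6t^2+9}\le\frac{\phi(t)}{t^2}$. Therefore
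\begin{equation}\label{eq:Gammalow}
 \Gamma_\epsilon(s)\ge(1-e^{-\epsilon})\,\frac{\phi(s)}{s^3+3s}\qquad\text{for }s\ge2.
\end{equation}

(i) For $\epsilon\ge0.1$, \eqref{eq:Gammalow} gives $\Gamma_\epsilon(3)>1.1\cdot10^{-5}>\delta$. So $z>3$ and $\sigma_*<1/3$.

(ii) We have $\sigma_T(1)=\sqrt T\sigma_G\ge\sigma_*$, so $\sigma_T(q_*)=\sigma_*$ for some $q_*\le1$. By Theorem \ref{thm:main}, $\seff$ decreases on $[q_*,1]$. Hence $\sigma_*/q_*\ge\sqrt T\sigma_G$, which gives $q_*\le q$.

(iii) Let $\rho:=(1-e^{-\epsilon})/\delta$ and $\tau:=(e^\epsilon-1)/q$. The hypothesis says that $\rho\ge50$ and $\tau\le\rho/50$. By \eqref{eq:Gammalow} and \eqref{eq:integrand},
\[
 \frac{\Gamma_\epsilon(2)}{1-e^{-\epsilon}}>\frac1{260},\qquad\frac{\Gamma_\epsilon(1.35)}{1-e^{-\epsilon}}>\frac{\Phi(2)-\Phi(1.35)}4+\frac1{260}>\frac1{50}.
\]
In particular $z>1.35$. With $\mu=1/\sigma_*$, the set $\{x_1>t\}$ gives
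\[
 \Psi_T(q,\sigma_*)\ge q\,R(t),\qquad R(t):=\Phi(\mu-t)-(1+\tau)\Phi(-t).
\]
If $R(t)\ge1/50$ for some $t$, then $\Psi_T(q,\sigma_*)\ge\delta$, so $\sigma_T(q)\ge\sigma_*$ and Theorem \ref{thm:main} applies.

For $z<2$ we have $\mu>0.95$ and $\tau<260/50=5.2$, so
\[
 R(2.35)>\Phi(-1.4)-6.2\,\Phi(-2.35)>0.022.
\]
For $z\ge2$ we have $\mu=z$, and \eqref{eq:Gammalow} gives $\tau\le(z^3+3z)/(50\,\phi(z))$. Since $\Phi(-z-1)\le\phi(z+1)/z$,
\[
 R(z+1)\ge\Phi(-1)-\Phi(-3)-\frac{(z^2+3)\,e^{-z-1/2}}{50}\ge\Phi(-1)-\Phi(-3)-\frac{7e^{-5/2}}{50}>0.14.\qedhere
\]
\end{proof}

For Theorem \ref{thm:one} we follow \citet{kalinin} in reducing the problem to the single parameter $\tau$. The inequality proved there is $y_1<0$ in our notation. The gain comes from the fact that $B(y_0,y_1)$ stays positive for moderately positive $y_1$.

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $\tau:=(e^\epsilon-1)/q$ and $w:=\sqrt{2\log(1+\tau)}$. Here $A=(t,\infty)$, where $2\mu t-\mu^2=w^2$. Hence $y_1=\mu-t$, $y_0=-t=-\sqrt{y_1^2+w^2}$, and $\delta/q=\Gamma_{w^2/2}(-y_1)$.

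Put $w_1:=\sqrt{2\log2}$ and $v:=\min(w,w_1)$. The hypothesis reads $\delta/q\le\frac12\sqrt{e^{v^2/2}-1}$. We claim that
\begin{equation}\label{eq:one}
 \frac{\sqrt{e^{v^2/2}-1}}{2v}<\frac{\Gamma_{v^2/2}(-v/2)}v=\int_{-1/2}^\infty\phi(vs)\Big(1-\frac s{\sqrt{s^2+1}}\Big)ds.
\end{equation}
The left side increases with $v$ and the right side decreases, so only $v=w_1$ has to be checked. There the claim is $\frac12<\Phi(w_1/2)-2\Phi(-\sqrt5\,w_1/2)$, and the right side is $0.533\ldots$

The function $\Gamma_\epsilon(s)=\Phi(-s)-\phi(s)/\lambda(\sqrt{s^2+2\epsilon})$ increases with $\epsilon$. Together with \eqref{eq:one}, this gives
\[
 \Gamma_{v^2/2}(-y_1)\le\delta/q<\Gamma_{v^2/2}(-v/2),
\]
so $y_1<v/2$. By \eqref{eq:key} it remains to show that $B(y_0,y_1)>0$, which is clear from \eqref{eq:B} if $y_1\le0$. Otherwise $0<y_1<w_1/2$ and $y_0<-\sqrt5\,y_1$, so
\[
 B(y_0,y_1)\ge B(-\sqrt5\,y_1,y_1)=y_1\phi(y_1)\int_{-\sqrt5}^1\Big(1-e^{y_1^2(1-s^2)/2}\Big)ds.
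\]
The integral is a concave function of $y_1^2$ that vanishes at $0$. It is positive at $y_1=w_1/2$, since $B(-\sqrt5\,w_1/2,\,w_1/2)=0.011\ldots$ Hence it is positive in between.
\end{proof}

We have not optimized the constant $50$, nor the factor $\sqrt2$ for $z<2$. The following remarks show in what sense the hypotheses are tight.

\medskip\noindent\textbf{Remark 1.} \emph{Fix $T\ge1$, $\epsilon>0$ and $\theta\in(0,1)$. For all sufficiently small $\delta$, Theorem \ref{thm:main} fails with $\theta/z$ in place of $1/z$.}

Choose $\theta'\in(\theta,1)$ and let $\delta\to0$, so that $z\to\infty$ and $\sigma_T(1)\to\infty$. Define $q_{\min}<q<q'$ by $\sigma_T(q)=\theta/z$ and $\sigma_T(q')=\theta'/z$. Apply \eqref{eq:max} at $q'$, with $\mu=z/\theta'$ and $t=(z+\mu)/2$. Then $\Phi(\mu-t)\to1$, and $\Phi(-t)=o(\delta)$ by \eqref{eq:Gammalow}. Thus $1-(1-q')^T\le(1+o(1))\delta$, which forces $q'/q_{\min}\to1$. Hence $\seff(q')/\seff(q)\to\theta'/\theta>1$.

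\medskip\noindent\textbf{Remark 2.} \emph{If $z<0$, then $\seff'(1)>0$ for all large $T$.}

At $q=1$ there is equality in \eqref{eq:key}, with $K=T$, $y_T=-z$ and $y_{T-1}=-z-1/(T\sigma_G)$. For large $T$ both numbers are positive, so $B(y_{T-1},y_T)<0$. In contrast, for $z>0$ Corollary \ref{cor:explicit}(ii) gives monotonicity on any fixed interval $[q_0,1]\subset(0,1]$ once $T$ is large.

\medskip\noindent\textbf{Remark 3.} \emph{For each $T\ge2$ there is a constant $C_T\ge1$ with the following property. If $\delta\le1/25$ and $\epsilon\ge C_T\log(1/\delta)$, then $\seff(q_1)<\seff(q_2)$ for some $4\delta\le\frac45\sqrt\delta\le q_1<q_2\le1$.}

So the single-step hypothesis $\epsilon,q\ge4\delta$ does not survive composition. Taking $\epsilon=C_T\log(1/\delta)$ and $\delta\to0$ shows, moreover, that the factor $e^\epsilon$ in Corollary \ref{cor:explicit}(iii) cannot be replaced by $e^{o(\epsilon)}$. The example uses the fact that at low noise the privacy loss is governed by $K$, which \citet{dong} exploit to compare sampling schemes.

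Let $\kappa\in(T-1,T)$ and $\sigma^2=\kappa/(2\epsilon)$. For some $c=c(T,\kappa)>0$ and all $q$ and $\epsilon$, we have
\begin{equation}\label{eq:plateau}
 |\Psi_T(q,\sigma)-q^T|\le2e^{-c\epsilon}.
\end{equation}
Indeed, for $1\le k\le T-1$ we have $|v_k|^2=2\epsilon k/\kappa$, so
\[
 H_\epsilon\big(\cN(v_k,\mathrm{Id})\,\|\,Q\big)\le\Phi\Big(\frac{|v_k|}2-\frac\epsilon{|v_k|}\Big)=\Phi\Big(-\frac{\kappa-k}{\sqrt{2\kappa k}}\sqrt\epsilon\Big)\le e^{-c\epsilon}.
\]
Convexity of $H_\epsilon$ in its first argument gives the upper bound in \eqref{eq:plateau}. For the lower bound, fix $1<r<\sqrt{T/\kappa}$ and let $t=r\sqrt{2\epsilon}$. The half-space $\{\sum_ix_i>t\sqrt T\}$ gives $\Psi_T\ge q^T\Phi(\mu\sqrt T-t)-e^\epsilon\Phi(-t)\ge q^T-2e^{-c\epsilon}$.

Now fix $T-1<\kappa_1<\kappa_2<T$. Choose $\eta\in(0,\frac15]$ with $\frac{1+\eta}{1-\eta}<\sqrt{\kappa_2/\kappa_1}$ and $(1+\eta)^T\le25$, and set $q_1:=(1-\eta)\delta^{1/T}$ and $q_2:=(1+\eta)\delta^{1/T}$. Then $q_1^T\le(1-\eta)\delta$ and $q_2^T\ge(1+\eta)\delta$. If $C_T$ is large enough, the error in \eqref{eq:plateau} is less than $\eta\delta$ for both $\kappa_1$ and $\kappa_2$. Therefore
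\[
 \seff(q_1)<\frac1{q_1}\sqrt{\frac{\kappa_1}{2\epsilon}}<\frac1{q_2}\sqrt{\frac{\kappa_2}{2\epsilon}}<\seff(q_2).
\]

\end{document}
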